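# Lower Bounds for the Bias of Semi-discrete Entropic Potentials with Polynomial Source Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed finite target and a positive Hölder source density on a convex body, entropic potentials converge faster than linearly in the regularization $\varepsilon$. We ask what remains when the constants may depend on the target, supported in the unit ball, only through its number $N$ of atoms. For every $d\ge3$ and $\eta\in(0,1)$ we construct a positive polynomial density on a convex polytope of $\mathbb R^d$ whose worst-case bias is at least $c\,\varepsilon\min(N,\varepsilon^{-\gamma_d})^{1-\eta}$ for large $N$ and small $\varepsilon$. Here $\gamma_3=1/5$ and $\gamma_d\to1/2$ as $d\to\infty$. The upper bound $\varepsilon\min(N,\varepsilon^{-1/2})$ holds, up to a logarithm, for all densities bounded above and below on a convex body. Thus, even among polynomial sources, the exponent of $N$ is optimal for $d\ge3$, and $1/2$ is the best target-uniform exponent of $\varepsilon$ valid in all dimensions.

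## 1 INTRODUCTION

Entropic regularization is a standard way to compute optimal transport in machine learning and statistics (Cuturi, 2013). For compactly supported probability measures $\rho,\mu$ on $\mathbb R^d$ and $\varepsilon\ge0$, the quadratic problem can be written

$$\max_{\pi\in\Pi(\rho,\mu)}\int\langle x,y\rangle\,d\pi-\varepsilon\,\mathrm{KL}(\pi\,|\,\rho\otimes\mu).$$

Its dual solutions, the potentials, approach unregularized ones as $\varepsilon\to0$ (Nutz & Wiesel, 2022), at a speed that depends on the setting.

In the continuous setting, López-Rivera (2025) gave local uniform rates under convexity assumptions. González-Sanz, Mordant and Sheng (2026) obtained the order $\varepsilon\log(1/\varepsilon)$ for the sum of the two potentials when the Brenier potential is smooth and strongly convex. For smooth strongly log-concave marginals, Mulcahy and Pal (2026) showed that the first-order bias of the entropic map is $\frac\varepsilon2\nabla\log\rho$, whatever the target. In the discrete setting, Schmitzer (2019, Theorem 20) bounded the variation of the potentials by $N\varepsilon$ times logarithmic factors, where $N$ is the number of points.

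In the semi-discrete setting, $\rho$ has a density and $\mu$ has $N$ atoms. Altschuler, Niles-Weed and Stromme (2022) proved under regularity assumptions that the bias of the potentials is $o(\varepsilon)$. Delalande (2022) proved the bound $O(\varepsilon^{1+\alpha'})$ for positive $\alpha$-Hölder densities on convex bodies and all $\alpha'<\alpha$. Sadhu, Goldfeld and Kato (2024) obtained $O(\varepsilon^2\log^3(1/\varepsilon))$ for Lipschitz densities. These constants depend on the geometry of the target, and Delalande points out that his depend badly on $N$.

We study how far such bounds can be made uniform in the target. Two atoms at distance $\varepsilon$ can already produce a bias of order $\varepsilon$. The results above suggest that, for a smooth source, this might be nearly the worst case. We show that it is not: in dimension three, polynomial sources can have a bias almost as large as the $N\varepsilon$ of the discrete bound. To our knowledge, no polynomial loss over the linear rate was known for a smooth positive density on a convex body.

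Section 2 states the results. Section 3 builds a finite graph, Section 4 realizes nested copies of it by Laguerre cells, and Section 5 solves the mass equations exactly. The technical estimates are proved in the Appendix.

## 2 TARGET-UNIFORM BOUNDS FOR SEMI-DISCRETE ENTROPIC OPTIMAL TRANSPORT

### 2.1 Semi-discrete Potentials

We use the assumption of Delalande (2022).

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is a convex body, and $\rho$ is a probability density on $\mathcal X$ bounded above and away from zero.

We call $\rho$ a *polynomial source* if $\mathcal X$ is a convex polytope and $\rho$ is a polynomial that is strictly positive on $\mathcal X$.

Let $\mu=\sum_{i\le N}\mu_i\delta_{y_i}$, with distinct $y_i$ and $\mu_i>0$. Up to additive constants, the potentials $\psi^\varepsilon,\psi^0\in\mathbb R^N$ are the unique solutions of

$$\mu_i=\int\frac{e^{(\langle x,y_i\rangle-\psi^\varepsilon_i)/\varepsilon}}{\sum_je^{(\langle x,y_j\rangle-\psi^\varepsilon_j)/\varepsilon}}\,d\rho(x),\qquad \mu_i=\rho\big(\mathrm{Lag}_i(\psi^0)\big).\tag{1}$$

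Here $\mathrm{Lag}_i(\psi)$ is the set of $x\in\mathcal X$ at which $i$ maximizes $\langle x,y_i\rangle-\psi_i$. Write $\|v\|_\mu=\mathrm{Var}_\mu(v)^{1/2}$ and define the worst-case bias

$$\mathcal B_\rho(N,\varepsilon)=\sup\big\{\|\psi^\varepsilon-\psi^0\|_\mu:\ \mu\text{ has at most }N\text{ atoms, all in the unit ball}\big\}.$$

### 2.2 Worst-case Behavior of Potentials

The following benchmark is a short consequence of Delalande's differential equation and strong convexity estimate (Section A.1). Its $N\varepsilon$ part is the semi-discrete analogue of Schmitzer's bound.

**Proposition 2.1.** Under Assumption 1 there is $C=C(\rho)$ such that, for all $N\ge1$ and $\varepsilon\in(0,1]$,

$$\mathcal B_\rho(N,\varepsilon)\le C\,\varepsilon\,\min(N,\varepsilon^{-1/2})\,\log(2N/\varepsilon).$$

This uses no regularity of $\rho$. Our main result limits what regularity can add. For $d\ge3$ set

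$$m=\Big\lfloor\frac{d+1}2\Big\rfloor,\qquad\gamma_d=\frac{m-1}{2m+1}.$$

**Theorem 2.2.** For every $d\ge3$ and $\eta\in(0,1)$ there are a polynomial source $\rho$ in $\mathbb R^d$ and constants $c,N_0,\varepsilon_0>0$ such that, for all $N\ge N_0$ and $\varepsilon\in(0,\varepsilon_0]$,

$$\mathcal B_\rho(N,\varepsilon)\ge c\,\varepsilon\,\min(N,\varepsilon^{-\gamma_d})^{1-\eta}.$$

Taking $N=\lceil\varepsilon^{-\gamma_d}\rceil$ and $\eta$ small gives the following.

**Corollary 2.3.** Let $d\ge3$, $a<1$ and $b>1-\gamma_d$. There is a polynomial source for which neither $\mathcal B_\rho\le CN^a\varepsilon$ nor $\mathcal B_\rho\le C\varepsilon^b$ holds for all $N$ and $\varepsilon\le1$, even with an additional power of $\log(2N/\varepsilon)$.

We have $1-\gamma_3=4/5$ and $1-\gamma_d\le\frac12+\frac3{2d+2}$. So the power of $N$ in Proposition 2.1 is optimal for each $d\ge3$, and the power $\varepsilon^{1/2}$ cannot be improved independently of the dimension.

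**Remark 2.1 (The examples).** In dimension three the source is proportional to $s^q+(1-s)^q$, where $s\in[0,1]$ is one coordinate. It is not log-concave. The degree $q$ and the polytope depend on $\eta$, but not on $N$ or $\varepsilon$. The target depends on $\varepsilon$, as it must by Delalande's theorem. The lower bound comes from two atoms whose masses stay bounded below, so it is not an effect of small weights.

### 2.3 Stability with Respect to the Target

Let $\varphi_\mu$ be the Brenier potential from $\rho$ to $\mu$. Under Assumption 1, Delalande and Mérigot (2023) proved that $\|\varphi_\mu-\varphi_{\mu'}\|_\rho\le C\,W_1(\mu,\mu')^{1/2}$ for targets in the unit ball. A known example rules out any better dimension-free exponent (see Han & Zhu, 2026, Section 5.4). That example moves a small mass over a unit distance, so it says nothing about $W_\infty$. Our construction covers this case.

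**Theorem 2.4.** For every $d\ge3$ and $b>1-\gamma_d$ there is a polynomial source for which $\|\varphi_\mu-\varphi_{\mu'}\|_\rho/W_\infty(\mu,\mu')^b$ is unbounded over finitely supported $\mu\ne\mu'$ in the unit ball.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\mathbf e_k$ for the basis vectors, and $\operatorname{osc}=\max-\min$. For a large integer $R$, set

$$P=2mR,\quad M=P^{m-1},\quad K=R^{m-1},\quad J=\lfloor K/m\rfloor,\quad A=J/12,$$

$$\kappa=1/\log P,\qquad\delta=\kappa^3P^{1-2m},\qquad r=\kappa\delta/P.$$

Constants in $O(\cdot)$ depend only on $m$, and those in $O_R(\cdot)$ may also depend on $R$. In particular $A\le M=O(A)$. We take $R$ large, then a parameter $\theta>0$ small, then an integer $q$ large. None of these choices depends on the depth $n$ of the construction.

## 3 A TREE OF LINES

Let $G=\{0,\dots,P-1\}^m$. A *$k$-line* is a set of $P$ points of $G$ obtained by varying the $k$-th coordinate. There are $M$ of them for each $k$. Consider the graph on $G\times[m]$ with oriented edges $(p,k)\to(p+\mathbf e_k,k)$. It is a disjoint union of paths, one for each line.

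We glue these paths into a tree in which small jumps at $K$ special vertices produce large differences between the averages over the $m$ families of lines.

**Lemma 3.1.** There are a set $\Gamma\subset\{1,\dots,P-2\}^m$ of $K$ points at mutual sup-distance at least $2$, and partitions $\Pi_p$ of $[m]$ for $p\in G$, with $\Pi_p=\{[m]\}$ for $p\in\Gamma$, such that the following hold.

(i) Identifying $(p,k)$ with $(p,l)$ whenever $k,l$ lie in one class of $\Pi_p$ produces a tree $\mathcal T$ of diameter $O(M)$.

(ii) There is a linear map $\tau\mapsto g_\tau$, from $\mathbb R^m$ to functions on $G\times[m]$, such that $g_\tau(\cdot,k)$ is constant on each $k$-line and has mean $\tau_k$ over $G$, and $|g_\tau-\tau_1|\le3\operatorname{osc}\tau$. If $k,l$ lie in one class of $\Pi_p$, then $|g_\tau(p,k)-g_\tau(p,l)|$ is zero for $p\notin\Gamma$ and at most $6\operatorname{osc}\tau/J$ for $p\in\Gamma$.

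*Proof.* List $\{1,\dots,R\}^{m-1}$ as $x^1,\dots,x^K$, with consecutive points at distance one. Let $\Gamma$ consist of the points $p^i=2(|x^i|_1,x^i)$. No line contains two of them, and $p^{i+1}-p^i=\pm2(\mathbf e_1+\mathbf e_k)$ for some $k\ge2$. We glue the lines in three steps and give each line an index.

1. Join all $m$ lines at each $p^i$. Join the $1$-line through $p^i$ to the $k$-line through $p^{i+1}$ at their common point $p^i\pm2\mathbf e_1\notin\Gamma$. The $1$-line through $p^i$ gets index $i$, and the other lines through $p^i$ get index $i-1$.

2. Call a line *inner* if none of its fixed coordinates is zero. For $l\in[m]$, let $E_l$ be the set of points whose only zero coordinate is the $l$-th. Join the non-inner lines meeting $E_l$ into a tree, at points of $E_l$. Attach to this tree the $l$-line of Step 1 with index $\iota_l=1+(l-1)J$, called an *anchor*, and all inner $l$-lines missing $\Gamma$. Each is attached at its point in $E_l$. The new lines get index $\iota_l$.

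3. The remaining lines are not inner. Attach them one at a time, each at a crossing with a line already in the tree, whose index it inherits.

Each gluing merges distinct components, so the result is a tree. Lines glued outside $\Gamma$ have equal indices. The non-inner lines and the anchors have $O(M)$ edges in total. Every other line has either one junction, or two junctions at distance two. A path that does not begin or end on such a line therefore uses at most two of its edges. This proves (i).

For $\alpha\in\mathbb R^m$, let $\hat\alpha$ be the piecewise affine interpolation of the values $\hat\alpha(\iota_l)=\alpha_l$, constant on each side of $[\iota_1,\iota_m]$. Give each line the value of $\hat\alpha$ at its index. The mean over the $k$-lines is $(T\alpha)_k$, where $T$ is a stochastic matrix with

$$T_{kk}\ge\big((P-1)^{m-1}-K\big)/M\ge2/3.$$

Hence $\|T^{-1}\|_{\infty\to\infty}\le3$. Define $g_\tau$ using $\alpha=T^{-1}\tau$. Then $|\alpha_l-\tau_1|\le3\operatorname{osc}\tau$, and $\hat\alpha$ has slopes of size at most $6\operatorname{osc}\tau/J$. This proves (ii). ∎

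## 4 A MULTISCALE TARGET

We work in dimension $2m-1$. For even $d$, multiply the source by the uniform measure on $[0,1]$ and give all atoms last coordinate zero. This leaves (1) unchanged.

The Hessian of Kantorovich's functional is a weighted graph Laplacian (Kitagawa, Mérigot & Thibert, 2019), so a Laguerre diagram can be viewed as an electrical network. Our source concentrates near $m$ thin plates. The $k$-th plate conducts mainly in direction $k$, like a bundle of insulated wires, and a cell meeting several plates joins their wires. This realizes $\mathcal T$.

As in hierarchical lattices, we replace each special vertex by a small copy of the whole network. At the finest level, entropic smoothing sustains jumps of order $\varepsilon$ between the plates. Lemma 3.1 multiplies these jumps by $A$ at each level.

### 4.1 The Source

Let $Z=\{z\in\mathbb R_+^m:\sum_kz_k=1\}$, viewed in $\mathbb R^{m-1}$ by dropping $z_m$. Put $t_k=1-(1-\delta)z_k\in[\delta,1]$ and

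$$\mathcal X=\{(u,z):z\in Z,\ 0\le u_k\le t_k\text{ for }k\in[m]\},\qquad\rho(u,z)\propto z_1^q+\dots+z_m^q.$$

In the coordinates $\xi_k=u_k/t_k$, the source is $d\xi\otimes\varpi(z)\,dz$ on $[0,1]^m\times Z$, where $\varpi\propto(\prod_kt_k)\sum_kz_k^q$.

Let $Z_k=\{z\in Z:z_k\ge1-\delta\}$, and let $Z_0$ be the rest of $Z$. On $Z_k$ we have $t_k\le2\delta$ and $t_l\ge1/2$ for $l\ne k$. As $q\to\infty$,

$$\varpi_0:=\sup_{Z_0}\varpi\to0,\qquad\varpi\rightharpoonup\frac1m\sum_k\delta_{\mathbf e_k}.\tag{2}$$

Indeed, $\sum_kz_k^q$ decays exponentially away from the vertices, its integral decays polynomially, and $\varpi$ is symmetric. We assume $\varpi_0\le1$ and $\int_{Z_k}\varpi\ge1/(2m)$.

### 4.2 The Atoms

Fix $n\ge1$ and set

$$a_j=P^{-j},\quad h_j=a_jr^j,\quad c_j=a_j^m/h_j,\quad\varepsilon=\theta^2h_n,\quad U_j=\tfrac14A^{n-j}\varepsilon\log(1/\theta).$$

For $1\le j\le n$, these definitions give

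$$c_{j-1}U_{j-1}\le\kappa^4c_jU_j,\qquad U_j/h_j\le\theta^2\log(1/\theta).\tag{3}$$

The *nodes* of level $j\in\{1,\dots,n\}$ are the words $wp$ with $w\in\Gamma^{j-1}$ and $p\in G$. The empty word is the node of level $0$. We use the following terms.

- A node is *active* if all its letters are in $\Gamma$, and *passive* otherwise.
- An active node is a *block* if its level is less than $n$, and *terminal* if its level is $n$.
- The *leaves* are the passive and terminal nodes.

We write $\lambda\succeq\nu$, and say that $\lambda$ is *below* $\nu$, if $\nu$ is a prefix of $\lambda$, possibly equal to it.

A node $\nu$ of level $j$ has a cube $Q_\nu=o_\nu+[0,a_j]^m$ and a function $L_\nu$. They are defined by $o_\emptyset=0$, $L_\emptyset=0$ and

$$o_{wp}=o_w+a_jp,\qquad L_{wp}=L_w+r^j\sum_{k=1}^mt_k\sum_{i=1}^{p_k}(\xi_k-o_{w,k}-ia_j).$$

Since $t_k\xi_k=u_k$, these functions are affine in $(u,z)$. If $wp,wp'$ have level $j$, $\lambda\succeq wp$ and $\lambda'\succeq wp'$, then

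$$\partial_{\xi_l}(L_\lambda-L_{\lambda'})=t_lr^j\big(p_l-p'_l+O(\kappa\delta)\big).\tag{4}$$

We specify each atom $i$ by an affine function $F_i(x)=\langle x,y_i\rangle-\psi_i$. A passive leaf $\lambda=wp$ of level $j$ carries one atom for each class $B\in\Pi_p$:

$$F_{\lambda,B}=L_\lambda-\tfrac14h_{j+1}(1-z_B),\qquad z_B=\sum_{k\in B}z_k.$$

A terminal leaf $\lambda$ carries one atom for each $k\in[m]$:

$$F_{\lambda,k}=L_\lambda+\varepsilon(1-z_k)\log\big(\theta(1+\sigma_{\lambda,k})\big).$$

Here the $\sigma_{\lambda,k}\in[-\frac1{2m},\frac1{2m}]$, $k<m$, are unknowns, and $\sigma_{\lambda,m}=-\sum_{k<m}\sigma_{\lambda,k}$.

Atoms of different leaves have different slopes in $u$, by (4). Atoms of one leaf have different slopes in $z$. All slopes are $O(Pr)$ for small $\theta$. So the $y_i$ are distinct points of the unit ball, and their number is at most $N_n=2mP^mK^{n-1}$.

### 4.3 The Candidate Bias

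For an edge $e:(p,k)\to(p+\mathbf e_k,k)$ of $\mathcal T$, let $b_e=\kappa$ if $p$ or $p+\mathbf e_k$ is in $\Gamma$, and $b_e=\kappa^2$ otherwise. For each block $w$ of level $j-1$, introduce unknowns

$$\zeta_{w,e}\in[-b_eU_j,\,b_eU_j].$$

Let $f_w$ be the function on $\mathcal T$ that vanishes at a fixed root and has increment $\zeta_{w,e}$ along each edge $e$. Starting from $V(\emptyset,\cdot)=(U_0,0,\dots,0)$, define

$$V(wp,k)=f_w(p,k)+g_\tau(p,k),\qquad\text{where }\tau_k=V(w,k)-\operatorname{mean}_Gf_w(\cdot,k).$$

Thus $p\mapsto V(wp,k)$ has mean $V(w,k)$, and its increments along $k$-lines are the $\zeta_{w,e}$.

**Lemma 4.1.** (i) If $\nu$ is active of level $j$, then $\operatorname{osc}V(\nu,\cdot)\le U_j$, and all values $V(\nu',k)$ with $\nu'\succeq\nu$ lie in an interval of length $28U_j$.

(ii) Let $w$ be a block of level $j-1$, and choose one point $p$ on each $k$-line. The mean of the corresponding values $V(wp,k)$ is $V(w,k)+O(\kappa^2U_{j-1})$.

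*Proof.* Let $w$ be a block of level $j-1$. The diameter bound gives $|f_w|=O(\kappa MU_j)\le U_{j-1}/2$. If $\operatorname{osc}V(w,\cdot)\le U_{j-1}$, then $\operatorname{osc}\tau\le2U_{j-1}$. Lemma 3.1 then gives $\operatorname{osc}V(wp,\cdot)\le12U_{j-1}/J=U_j$ for $p\in\Gamma$, and $|V(wp,k)-V(w,1)|\le7U_{j-1}$ for all $p,k$. Induction and summation along a branch prove (i).

The error in (ii) is at most $M^{-1}\sum_e|\zeta_{w,e}|=O(\kappa+P\kappa^2)U_j$. This is $O(\kappa^2U_{j-1})$, since $P=O(A)$. ∎

Set $v_{\lambda,k}=V(\lambda,k)$ for terminal atoms. For passive atoms, set $v_{\lambda,B}=V(\lambda,k)$ with any $k\in B$. The choice does not matter, by Lemma 3.1.

## 5 BALANCING THE MASSES

Define the entropic masses and, for $s\in[0,1]$, the Laguerre masses

$$\mu_i=\int\frac{e^{F_i/\varepsilon}}{\sum_{i'}e^{F_{i'}/\varepsilon}}\,d\rho,\qquad\mu_i^{(s)}=\rho\big(\mathrm{Lag}_i(\psi+sv)\big).$$

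We will choose the unknowns so that $\mu=\mu^{(1)}$.

In a block $w$, a vertex $(p,B)$ of $\mathcal T$ *represents* the atom $(wp,B)$ if $p\notin\Gamma$, and all atoms below $wp$ if $p\in\Gamma$. Let $S_e$ be the component of $\mathcal T\setminus e$ containing the origin of $e$. Let $I_{w,e}$ be the set of atoms represented by $S_e$.

The next two estimates are proved in Sections A.5 and A.6. They are uniform in $n$ and in all the unknowns.

**Proposition 5.1.** For a block $w$ of level $j-1$ and an edge $e$ in direction $k$,

$$\mu^{(1)}(I_{w,e})-\mu^{(0)}(I_{w,e})=c_j\zeta_{w,e}\int_{Z_k}\frac\varpi{t_k}+O\Big(\frac{\kappa b_ec_jU_j}\delta\Big)+O_R(\varpi_0c_jU_j),\tag{5}$$

$$\mu(I_{w,e})-\mu^{(0)}(I_{w,e})=O_R\Big(\frac{c_jU_j}{\log(1/\theta)}\Big).\tag{6}$$

**Proposition 5.2.** For a terminal leaf $\lambda$ and $k\in[m]$,

$$\mu_{\lambda,k}-\mu^{(1)}_{\lambda,k}=\theta a_n^m\Big(\sigma_{\lambda,k}+O(\kappa)+O_R\big(\theta\log(1/\theta)\big)+o(1)\Big),$$

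where $o(1)\to0$ as $q\to\infty$ with $R$ and $\theta$ fixed.

*Proof of Theorem 2.2.* Let $D=\mu^{(1)}-\mu$. It depends continuously on the unknowns, because the $y_i$ are distinct.

When $\zeta_{w,e}=\pm b_eU_j$, the first term on the right of (5) has size at least $b_ec_jU_j/(4m\delta)$. Take $R$ large, then $\theta$ small, then $q$ large. This term then dominates all errors in (5) and (6), so $D(I_{w,e})$ has the sign of $\zeta_{w,e}$. Similarly, $-D_{\lambda,k}$ has the sign of $\sigma_{\lambda,k}$ when $\sigma_{\lambda,k}=\pm1/(2m)$.

The Poincaré–Miranda theorem (Miranda, 1940) states that a continuous vector field on a box has a zero if each component takes opposite signs on the corresponding pair of opposite faces. We may therefore choose the unknowns so that all $D(I_{w,e})$ vanish, as do all $D_{\lambda,k}$ with $k<m$.

Suppose that $D$ sums to zero below a block $w$. Then it sums to zero on both sides of every edge of $\mathcal T$, and hence on the set represented by each vertex. The supposition holds for $w=\emptyset$. By induction, $D$ vanishes on every passive atom and sums to zero on every terminal leaf. Thus $D=0$. By (1), the target $\sum_i\mu_i\delta_{y_i}$ has potentials

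$$\psi^\varepsilon=\psi,\qquad\psi^0=\psi+v.$$

The mean of $V(p,1)-V(p,2)$ over $p\in G$ is $U_0$, so this difference is at least $U_0$ for some $p$. By Lemma 4.1, this $p$ is passive. Consider its two atoms whose classes contain $1$ and $2$. By (8) and Lemma A.1(ii) below, for every $s\in[0,1]$ their Laguerre cells contain $Q'\times Z_1$ and $Q'\times Z_2$ respectively, where $Q'$ is the cube concentric with $Q_p$ and of half its side. Both masses are therefore at least $(2P)^{-m}/(2m)$. Hence

$$\|\psi^\varepsilon-\psi^0\|_\mu\ge c\,A^n\varepsilon\qquad\text{at }\varepsilon=\varepsilon_n:=\theta^2(r/P)^n,$$

with $c>0$ independent of $n$.

Multiplying all $y_i$ and $\varepsilon$ by a common factor multiplies both potentials by that factor. Consequently $\mathcal B_\rho(N,\varepsilon)\ge cA^n\varepsilon$ whenever $N\ge N_n$ and $\varepsilon\le\varepsilon_n$.

As $R\to\infty$, we have $\log A/\log K\to1$ and $\log A/\log(P/r)\to\gamma_d$. In the initial choice of $R$ we may thus also require

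$$A\ge K^{1-\eta},\qquad A\ge(P/r)^{\gamma_d(1-\eta)}.$$

Given $N\ge N_1$ and $\varepsilon\le\varepsilon_1$, take the largest $n$ with $N\ge N_n$ and $\varepsilon\le\varepsilon_n$. Either $N<N_{n+1}$ or $\varepsilon>\varepsilon_{n+1}$. In both cases $A^n\ge c'\min(N,\varepsilon^{-\gamma_d})^{1-\eta}$, with $c'>0$ independent of $N$ and $\varepsilon$. ∎

*Proof of Theorem 2.4.* Keep the parameters above, with $\eta$ so small that $1-\gamma_d(1-\eta)<b$. Set all $\sigma_{\lambda,k}=0$ and apply the Poincaré–Miranda theorem to (5) alone.

The resulting measures $\mu^{(0)}$ and $\mu^{(1)}$ agree on passive atoms and give the same total mass to each terminal leaf. The atoms of a terminal leaf are within $O(\varepsilon_n\log(1/\theta))$ of one another, so $W_\infty(\mu^{(0)},\mu^{(1)})\le C\varepsilon_n$.

The Brenier potentials are $\max_i(F_i-sv_i)$ for $s=0,1$. Their difference is constant on each of $Q'\times Z_1$ and $Q'\times Z_2$, and the two constants differ by at least $U_0$. Its standard deviation is therefore at least $c\,\varepsilon_n^{1-\gamma_d(1-\eta)}$. Let $n\to\infty$. ∎

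## 6 CONCLUSION

From dimension three on, smoothness and positivity of the source on a convex domain do not give a target-uniform bias of order $\varepsilon$, or of order $\varepsilon\log(1/\varepsilon)$. Polynomial sources come arbitrarily close to the exponent of $N$ in Proposition 2.1, and to its exponent of $\varepsilon$ as the dimension grows. We have not determined the best exponent of $\varepsilon$ for polynomial sources in a fixed dimension $d\ge3$, which lies between $1/2$ and $1-\gamma_d$. The construction does not apply in dimension two.

## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Proposition 2.1

Let $\pi=\pi_x$ be the probability vector integrated in (1), and let $\dot\psi=\partial_\varepsilon\psi^\varepsilon$. Delalande (2022, Proposition 3.1, Theorem 3.2 and Proposition A.1) proves that $\varepsilon\mapsto\psi^\varepsilon$ is $C^1$ and tends to $\psi^0$. He also proves that, for all $f\in\mathbb R^N$ and $\varepsilon\le1$,

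$$\int\mathrm{Cov}_\pi(f,\dot\psi+\log\pi)\,d\rho=0,\qquad\|f\|_\mu^2\le\frac{C_0}\varepsilon\int\mathrm{Var}_\pi(f)\,d\rho,$$

where $C_0=1+e^{\operatorname{diam}\mathcal X}\sup\rho/\inf\rho$.

Take $f=\dot\psi$. By Cauchy–Schwarz, $\int\mathrm{Var}_\pi(\dot\psi)\,d\rho\le\int\mathrm{Var}_\pi(\log\pi)\,d\rho$. The right side is at most $C\log^2(2N)$, because $\pi\{i:-\log\pi_i>\log N+t\}\le e^{-t}$. Thus $\|\dot\psi\|_\mu\le C\varepsilon^{-1/2}\log(2N)$.

Next write $\dot\psi=\text{const}+\sum_Sg_S\mathbf 1_S$, where $S$ ranges over the at most $N-1$ proper nonempty superlevel sets of $\dot\psi$, and $g_S>0$ is the corresponding gap. Put $\pi_S=\sum_{i\in S}\pi_i$ and $\chi=\int\pi_S(1-\pi_S)\,d\rho$. Taking $f=\mathbf 1_S$ and applying Jensen's inequality twice gives

$$g_S\chi\le\int\sum_{i\in S,\,j\notin S}\pi_i\pi_j\log\frac{\pi_j}{\pi_i}\,d\rho\le\int\pi_S(1-\pi_S)\log\frac N{\pi_S}\,d\rho\le\chi\log\frac N\chi.$$

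Since $\chi\ge\varepsilon\|\mathbf 1_S\|_\mu^2/C_0$, we get $g_S\|\mathbf 1_S\|_\mu\le C\log(2N/\varepsilon)$. Hence $\|\dot\psi\|_\mu\le CN\log(2N/\varepsilon)$. Integrating the two bounds from $0$ to $\varepsilon$ proves the proposition. ∎

### A.2 Location of the Cells

Fix $z\in Z$ and $s\in[0,1]$. Let $\Phi_\nu^s(\xi)$ be the maximum of $F_i-sv_i$ over the atoms below $\nu$, and set

$$\Omega_\nu^s=\{\xi\in[0,1]^m:\Phi^s_\nu(\xi)=\Phi^s_\emptyset(\xi)\}.$$

For a leaf, $\Phi_\lambda^s=L_\lambda+\beta_\lambda^s$, where $\beta_\lambda^s$ does not depend on $\xi$.

By (3), for small $\theta$ we have $28U_{j-1}\le h_{j+1}/16$ for all $j$, and $\varepsilon\log(2/\theta)\le h_{n+1}/4$. Lemma 4.1 then gives, for each block $w$ of level $j-1$,

$$\operatorname{osc}_{\lambda\succeq w}\beta_\lambda^s\le h_{j+1}.\tag{7}$$

Suppose that $z\in Z_k$. In a passive leaf of level $j$, the function $F_{\lambda,B}$ with $k\in B$ exceeds the others by at least $h_{j+1}/8$. In a terminal leaf, $F_{\lambda,k}$ exceeds the others by at least $2U_n$. These margins are larger than the oscillation of $v$ on the leaf. So that atom is maximal within its leaf for every $s$, and

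$$\beta_\lambda^s=\beta_\lambda^0-sV(\lambda,k)\qquad(z\in Z_k).\tag{8}$$

**Lemma A.1.** Let $z\in Z$, and let $\nu=wp$ have level $j$. There is $C_1=C_1(m)\ge1$ such that the following hold.

(i) The set $\Omega^s_\nu$ extends by at most $C_1\kappa\delta a_j/t_l$ beyond the hyperplane of any face of $Q_\nu$ that is normal to $\mathbf e_l$ and not contained in $\partial Q_w$. If $\nu$ is passive, the bound improves to $\kappa\delta a_{j+1}/t_l$.

(ii) The set $\Omega^s_\nu$ contains each point of $Q_\nu$ whose distance to the faces normal to $\mathbf e_l$ exceeds $C_1\kappa\delta a_j/t_l$ for every $l$. If $\nu$ is active, the threshold improves to $\kappa\delta a_{j+1}/t_l$.

*Proof.* (i) Let $\xi\in\Omega^s_\nu$ be at sup-distance $\Delta$ from $Q_\nu$. For $\lambda\succeq\nu$, the definition of $L_\lambda$ gives

$$L_\lambda(\xi)-L_\nu(\xi)\le\sum_{i>j}r^imP(a_j+\Delta)\le2m\kappa\delta r^j(a_j+\Delta).$$

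Suppose that $\xi$ lies at distance $\Delta_l$ beyond a face as in (i). The sibling $\nu'$ across this face satisfies $L_{\nu'}(\xi)-L_\nu(\xi)=r^jt_l\Delta_l$. Some leaf below $\nu'$ has function $L_{\nu'}$, namely $\nu'$ itself or its child $\nu'0$. By (7),

$$t_l\Delta_l\le ra_{j+1}+2m\kappa\delta(a_j+\Delta).$$

For passive $\nu$ the last term is absent, and we use $r\le\kappa\delta$. For active $\nu$, no face lies in $\partial Q_w$. Choosing $l$ with $\Delta_l=\Delta$ and using $t_l\ge\delta$ gives $\Delta\le a_j$, and (i) follows.

(ii) We use induction on $j$. The point lies in $\Omega_w^s$, either because $w=\emptyset$ or by the statement for the active node $w$. It therefore lies in some $\Omega^s_{wp'}$. If $p'\ne p$, choose $l$ maximizing $|p_l-p_l'|$. The point then lies beyond an interior face of $Q_{wp'}$ by more than (i) allows. When both $p$ and $p'$ are in $\Gamma$, this uses $|p_l-p'_l|\ge2$. ∎

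In particular, every leaf has a cell with nonempty interior. For active $\nu$ of level $j$, the set $\Omega^s_\nu$ lies in a cube of side $2a_j$ and has volume $(1+O(\kappa))a_j^m$.

### A.3 Two Estimates Valid for Every $z$

Let $\pi_\nu(\xi)$ be the sum of the weights $e^{F_i/\varepsilon}/\sum_{i'}e^{F_{i'}/\varepsilon}$ over the atoms below $\nu$.

**Lemma A.2.** For every $z\in Z$ and every node $\nu$ of level $j\ge1$,

$$|\Omega_\nu^1\,\triangle\,\Omega_\nu^0|=O_R(c_jU_j),\qquad\|\pi_\nu-\mathbf 1_{\Omega_\nu^0}\|_{L^1(d\xi)}=O_R\big((n-j+1)c_j\varepsilon\big).$$

*Proof.* Write $\nu=wp$, and let $\nu'\ne\nu$ be a sibling. By (4), $\Phi^0_\nu-\Phi^0_{\nu'}$ is monotone in some coordinate, with slope of size at least $\delta r^j/2$. Fubini's theorem gives

$$\big|\{\xi\in\Omega_w^0:|\Phi^0_\nu-\Phi^0_{\nu'}|\le t\}\big|=O_R(c_jt)\qquad(t>0).\tag{9}$$

At a point of $\Omega_w^0\cap\Omega_w^1$ that lies in $\Omega_\nu^1\triangle\Omega_\nu^0$, some sibling satisfies $|\Phi^0_\nu-\Phi^0_{\nu'}|\le28U_{j-1}$, by Lemma 4.1. Thus

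$$|\Omega_\nu^1\triangle\Omega_\nu^0|\le|\Omega_w^1\triangle\Omega_w^0|+O_R(c_jU_j).$$

Summing over the ancestors of $\nu$ and using (3) proves the first estimate.

Each child of $w$ has at most $e^H$ atoms below it, where $H=\log(mP^{m(n-j)})$. Comparing each sum of exponentials with its largest term gives, on $\Omega_w^0$,

$$\Big|\frac{\pi_\nu}{\pi_w}-\mathbf 1_{\Omega_\nu^0}\Big|\le\sum_{\nu'\ne\nu}\min\big(1,e^{H-|\Phi^0_\nu-\Phi^0_{\nu'}|/\varepsilon}\big).$$

By (9), the integral of the right side over $\Omega^0_w$ is $O_R((H+1)c_j\varepsilon)$. The $L^1$ error for $\nu$ exceeds that for $w$ by at most this amount. Since $c_j$ grows geometrically, summing over ancestors proves the second estimate. ∎

### A.4 Flux Through a Cut

**Lemma A.3.** Let $w$ be a block of level $j-1$, let $e$ be an edge in direction $k_e$, and let $z\in Z_k$. Then

$$\frac d{ds}\Big|\bigcup_{p:\,(p,k)\in S_e}\Omega^s_{wp}\Big|=\frac{c_j}{t_k}\Big(\zeta_{w,e}\mathbf 1_{k=k_e}+O(\kappa b_eU_j)\Big).$$

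*Proof.* We omit the superscript $s$. All leaf cells have nonempty interior. By (8) and the standard derivative formula for Laguerre volumes (Kitagawa et al., 2019), the derivative is

$$\sum_{\lambda\text{ inside},\ \lambda'\text{ outside}}\big(V(\lambda',k)-V(\lambda,k)\big)\,\frac{\mathcal H^{m-1}(\Omega_\lambda\cap\Omega_{\lambda'})}{|\nabla_\xi(L_\lambda-L_{\lambda'})|},$$

where the sum is over leaves inside and outside the union. We call the two factors the *jump* and the *conductance*. The conductance equals the area of the facet's projection along $\mathbf e_l$, divided by $|\partial_{\xi_l}(L_\lambda-L_{\lambda'})|$, whenever this derivative is nonzero.

By (4), along a straight line in direction $\mathbf e_l$, the $l$-th coordinate of the maximizing child of any block is nondecreasing. We split the facets into three groups.

**Transverse facets inside $\Omega_w$.** Consider facets between children whose $l$-th coordinates differ, for some $l\ne k$. By monotonicity, a line in direction $\mathbf e_l$ meets them in at most $P$ points. Since $t_l\ge1/2$, their total conductance is

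$$O(Pa_{j-1}^{m-1}r^{-j})=O(PMc_j).$$

The jumps are at most $28U_{j-1}=O(MU_j)$. As $PM^2=\kappa^3/\delta$, these facets contribute $O(\kappa^3c_jU_j/\delta)$.

**Facets on the boundary of $\Omega_w$.** These occur only if $w\neq\emptyset$. By Lemma A.1, $\Omega_w$ lies in the interior of its parent's region, so it borders only siblings of $w$.

For siblings differing from $w$ in a coordinate $l\ne k$, a line in direction $\mathbf e_l$ meets the common facets at most twice. Their total conductance is $O(c_{j-1})$, and the jumps are $O(U_{j-2})=O(U_{j-1}/\delta)$.

A bordering sibling that differs only in coordinate $k$ is adjacent to $w$, by Lemma A.1(i). The conductance is then $O(c_{j-1}/\delta)$. The jumps are $O(U_{j-1})$, by the bound on increments along $k$-lines and Lemma 4.1(i).

By (3), this group contributes $O(\kappa^4c_jU_j/\delta)$. Since $b_e\ge\kappa^2$ and $t_k\le2\delta$, the first two groups are within the stated error.

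**The face corresponding to $e$.** The remaining facets separate children on one $k$-line, and such children are adjacent by Lemma A.1(i). They lie on different sides of the cut only if the edge between them is $e$. So suppose that $k=k_e$, and let $\nu=wp$ and $\nu'=w(p+\mathbf e_k)$ be the endpoints of $e$.

By (4), the interface $\Omega_\nu\cap\Omega_{\nu'}$ meets each line in direction $\mathbf e_k$ at most once. Its conductance per unit of projected area is $(1+O(\kappa^3))/(t_kr^j)$.

In the directions $l\ne k$, the margins of Lemma A.1 for $w$, its children and its grandchildren are all $O(\kappa\delta a_{j-1})$. They are therefore less than $\kappa^3a_{j+1}$. Call a line in direction $\mathbf e_k$ *good* if each of its fixed coordinates is farther than $\kappa^3a_{j+1}$ from $a_{j+1}\mathbb Z$. A good line can meet the region of a child or grandchild of $w$ only if it meets the corresponding cube.

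Take a good line through the face $Q_\nu\cap Q_{\nu'}$. By Lemma A.1(ii), it meets $\Omega_\nu$ and $\Omega_{\nu'}$ at the mid-heights of their cubes, and it stays in $\Omega_w$ between these points. By Lemma A.1(i), it meets no other child's region there. Hence it crosses the interface.

These good lines have projected area $(1+O(\kappa^3))a_j^{m-1}$. All other lines meeting the interface have projected area $O(\kappa^3a_j^{m-1})$. The jumps across the interface are $O(U_j)$. It thus remains to show that the mean jump over the good lines is $\zeta_{w,e}+O(\kappa b_eU_j)$.

If $\nu$ and $\nu'$ are both leaves, the jump is exactly $\zeta_{w,e}$. Otherwise exactly one of them, say $\nu$, is a block, and $b_e=\kappa$. On a good line, the value on the side of $\nu$ is $V(\nu p',k)+O(U_{j+1})$ for some $p'$ such that the line meets $Q_{\nu p'}$. The good lines are equally distributed among the $M$ columns of subcubes of $Q_\nu$. By Lemma 4.1(ii), the mean of this value is

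$$V(\nu,k)+O(\kappa^2U_j)+O(U_{j+1})=V(\nu,k)+O(\kappa^2U_j).$$

Since $V(\nu',k)-V(\nu,k)=\zeta_{w,e}$, the claim follows. ∎

### A.5 Proof of Proposition 5.1

For $z\in Z_k$, the union in Lemma A.3 is the slice at $z$ of the Laguerre cells of $I_{w,e}$. Integrating over $s\in[0,1]$ and over $Z_1,\dots,Z_m$ gives the first two terms of (5).

On $Z_0$, the regions of the children of $w$ change by volume $O_R(c_jU_j)$, by Lemma A.2. Within a passive child, the maximizing atom can change only if

$$|z_B-z_{B'}|\le112\,U_{j-1}/h_{j+1}$$

for two distinct classes. Such $z$ form a set of Lebesgue measure $O_R(U_j/h_j)$, and the child's region has volume $O_R(a_j^m)=O_R(c_jh_j)$. So $Z_0$ contributes $O_R(\varpi_0c_jU_j)$, which proves (5).

For (6), Lemma A.2 bounds the difference between the entropic and Laguerre masses of each child by $O_R((n-j+1)c_j\varepsilon)$. It remains to compare how a passive child with at least two classes divides its mass among its atoms.

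The entropic shares depend only on $z$. They differ from the indicators of the maximizing atom by at most $m\,e^{-h_{j+1}\omega(z)/(4\varepsilon)}$, where $\omega(z)$ is the gap between the two largest $z_B$. On $Z_1,\dots,Z_m$ we have $\omega\ge1/2$. On $Z_0$ we have $\varpi\le1$ and $|\{\omega\le t\}|=O(t)$. The $\varpi$-integral of this error is thus $O(\varepsilon/h_{j+1})$. Multiplying by the volume $O_R(c_jh_j)$ gives $O_R(c_j\varepsilon)$.

Finally, $(n-j+1)\varepsilon\le A^{n-j}\varepsilon=4U_j/\log(1/\theta)$, which proves (6). ∎

### A.6 Proof of Proposition 5.2

Put $\theta_l=\theta(1+\sigma_{\lambda,l})$. The entropic share of the atom $(\lambda,k)$ within its leaf is

$$\phi_k(z)=\frac{\theta_k^{1-z_k}}{\sum_l\theta_l^{1-z_l}}.$$

Outside $Z_0$, its Laguerre share is $\mathbf 1_{Z_k}$, by the argument leading to (8). We use Lemma A.2, the identity $c_n\varepsilon=\theta^2a_n^m$, and $|\Omega_\lambda^0|=(1+O(\kappa))a_n^m$. They give

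$$\frac{\mu_{\lambda,k}-\mu^{(1)}_{\lambda,k}}{a_n^m}=\int(\phi_k-\mathbf 1_{Z_k})\varpi+O(\kappa)\int|\phi_k-\mathbf 1_{Z_k}|\varpi+O(\varpi_0)+O_R\big(\theta^2\log(1/\theta)\big).$$

At the vertex $\mathbf e_l$ with $l\ne k$, the function $\phi_k-\mathbf 1_{Z_k}$ equals $\theta_k+O(\theta^2)$. At $\mathbf e_k$ it equals $-\sum_{l\ne k}\theta_l+O(\theta^2)$.

For fixed $\theta$, the functions $\phi_k$ do not depend on $n$ and are equicontinuous as $\sigma$ varies. By (2), the second integral is $O(\theta)+o(1)$, and the first is

$$\theta_k-\frac1m\sum_l\theta_l+O(\theta^2)+o(1)=\theta\sigma_{\lambda,k}+O(\theta^2)+o(1).$$

Since $\varpi_0\to0$, this is the stated estimate. ∎
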